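# THE USABLE PART OF A KEY–VALUE CACHE: SHARP POLYLOGARITHMIC LIMITS FOR A FIXED TRANSFORMER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A key–value cache grows with the prompt, but the model that reads it stays fixed. We determine how much of the cache such a model can turn into distinct outputs. We count the outputs of deterministic decoding that some continuous prompt of length $m$ produces and that survive every cache perturbation within a fixed Euclidean radius. The models use full softmax attention with bounded queries, keys, and values, locally Lipschitz position-wise maps, and exact arithmetic. For every weight setting and polynomial output length, the logarithm of the count is $O((\log m)^{h+1}/(\log\log m)^h)$, where $h$ is the key dimension. No logit margin is assumed, and a fixed one-layer model with an absolute positional code attains this order. For analytic models with a separate cache per head and only rotary positions, with $r\ge1$ frequencies, the length at which half of all targets remain accessible is at most $(\log m)^{r+o(1)}$. For almost every frequency vector, a one-layer architecture attains this on an open set of weights. Usable memory therefore cannot grow linearly, but it need not reach a ceiling. Finally, at radii of order $m^{-1/2}$, one set of weights has a frontier at least linear in a sliding window and only polylogarithmic with the full cache. The results are asymptotic for a fixed model.

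## 1 INTRODUCTION

A full-attention transformer keeps a key and a value for every prompt position. The cost of this cache is linear in the prompt length. Its benefit is less clear, because generation can inspect it only through a fixed set of attention heads.

Anonymous (2026) study this question by cutting the computation between prompt and continuation and counting the outputs that are robust to perturbations of the retained state. Their bound is the minimum of prompt, memory, and model terms. They argue that memory should be matched to the model, and they leave open where memory stops being the limiting resource. For a cache, their prompt and memory terms can grow at least linearly with prompt length. Their model term is the ceiling of Meyer et al. (2026), which assumes that the transformer is exactly constant on the cells of a finite Wasserstein partition of prompts. Without that assumption, these bounds allow anything from bounded to linear growth.

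We show that robustness of the cache already supplies a model term, and we find its order. The main observation is that *a perturbation of the cache can cancel an approximation error exactly*. Attention sees the prompt through entire functions of the query, which have short approximate descriptions. This alone says nothing about generated tokens, since an arbitrarily small error can change an argmax. However, shifting the cached values of each head removes the error at any one chosen step. Two robust caches with the same short description therefore have no first step at which their outputs differ.

Our contributions are:

- We prove a polylogarithmic model-side bound for every bounded full-attention transformer, and we show that its order is optimal in this class (Theorems 4.1 and 4.4). At a fixed radius it also holds for grouped-query attention.
- We determine the largest possible growth of the 50% frontier for analytic rotary transformers with a separate cache per head. For almost every frequency vector, the exponent is the number of frequencies. Increasing depth, width, or the number of heads cannot raise it (Theorem 5.1).
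- We show that discarding memory can lengthen the frontier exponentially, with weights, prompt budget, and inverse-polynomial robustness radii held equal (Proposition 5.3).

## 2 RELATED WORK

**Prompt accessibility.** Kuratov et al. (2025) optimize continuous prompts to reproduce given texts. Meyer et al. (2026) bound the logarithm of the number of accessible outputs linearly in prompt length, and by a constant under their Wasserstein assumption. Anonymous (2026) add state robustness, whose definition we adopt. Our upper bounds are exponentially smaller than the linear ones. Our lower bounds show that robustness at fixed radii does not imply a ceiling, so the Wasserstein assumption is a real restriction.

**Approximating attention.** Replacing an exponential sum by its moments goes back at least to the fast Gauss transform (Greengard & Strain, 1991). It underlies fast attention with bounded entries (Alman & Song, 2023) and Taylor-feature linear attention (Arora et al., 2024). The order in Theorem 4.1 is that of the metric entropy of entire functions (Kolmogorov & Tikhomirov, 1959), and Lemma 4.2 is a standard estimate of this kind. Haris & Onak (2025) prove space lower bounds for approximating attention. These works concern numerical error. What we add is the passage to exact generated sequences without a margin, and lower bounds realized by one fixed model.

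**Long-context limits.** Softmax dilutes the influence of individual positions (Hahn, 2020; Barbero et al., 2024). Blumer et al. (2026) approximate long generation by holding the global cache fixed while the rotary phase advances. Lemma 5.2 is an exact counterpart for robust greedy outputs. We combine it with the sign-pattern method of Warren (1968), as used in learning theory by Goldberg & Jerrum (1995).

## 3 CACHE STATES AND ROBUST OUTPUTS

**The model.** There are $L$ layers with $H$ heads each, key dimension $h$, and $K\ge2$ tokens. The input $x_j^0\in\mathbb R^d$ at position $j$ is a prompt vector or token embedding, plus a positional vector $\pi_j$. A head with input $x_j$ computes

$$q_j=R_j\mathsf Q(x_j),\quad k_j=R_j\mathsf K(x_j),\quad v_j=\mathsf V(x_j),\quad o_j=\frac{\sum_{i\le j}e^{\langle q_j,k_i\rangle}v_i}{\sum_{i\le j}e^{\langle q_j,k_i\rangle}}.$$

Layer $\ell$ returns $x_j^\ell=F_\ell(x_j^{\ell-1},o_j^{\ell,1},\dots,o_j^{\ell,H})$. The next token is an arbitrary fixed function of $x_j^L$. Arithmetic is exact.

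**Definition 3.1** (Bounded transformer). The model is *bounded* if the sequence $\pi_j$ is bounded, each $R_j$ is orthogonal, the maps $\mathsf Q,\mathsf K,\mathsf V$ are bounded on $\mathbb R^d$, and these maps and the $F_\ell$ are locally Lipschitz.

Every weight setting of a pre-norm transformer qualifies, provided the normalization has a positive stabilizer and the MLPs use standard activations. Rotary positions (Su et al., 2024) are included. Pairwise position biases, sliding masks, and hard expert routing are not.

**The cut.** After $m$ prompt vectors, the retained state $M$ lists the pairs $(k_j,v_j)_{j\le m}$ of every head. It lies in a Euclidean space. A fixed delimiter token $y_0$ enters at position $m+1$. At *step* $t$, position $m+t$ receives $y_{t-1}$ and emits $y_t$.

**Robust accessibility.** A length-$n$ target belongs to $\mathcal A^{\varepsilon,\rho}_{m,n}$ if some prompt satisfies two conditions. Every prompt within distance $\varepsilon/2$ of it generates the target, and so does every state within distance $\rho$ of its cache. We call that cache a *witness*. Our upper bounds use only the state condition and allow all prompts. Our lower bounds satisfy both conditions with prompt vectors of bounded norm.

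The frontier is

$$L_{50}(m)=\sup\{n:|\mathcal A^{\varepsilon,\rho}_{m,n}|\ge K^n/2\}.$$

Prefixes of accessible targets are accessible, so the covered fraction is nonincreasing in $n$.

Constants $C,c>0$ may change between lines. They depend on the model, and on the radii when these are declared fixed. They never depend on $m$, $n$, or the prompt.

## 4 A MODEL-SIDE BOUND FOR FULL ATTENTION

### 4.1 The bound

Set

$$\delta=\min\{1,\rho/\sqrt m\},\qquad \lambda=1+\log(1+n/m),\qquad \Lambda=3+\log(\lambda/\delta).$$

Here $\delta$ measures the allowed perturbation per cached position.

**Theorem 4.1** (Usable cache). *For every bounded transformer and all $m,n,\varepsilon,\rho$,*

$$\log|\mathcal A^{\varepsilon,\rho}_{m,n}|\le C\,\frac{\Lambda^{h+1}}{(\log\Lambda)^h}.\tag{1}$$

*If all attention logits are multiplied by $\beta\ge1$, the bound $C(\beta+\Lambda)^{h+1}$ holds with $C$ independent of $\beta$.*

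For fixed or inverse-polynomial $\rho$, we have $\Lambda=O(\log m)$ even when $n$ is exponential in $m$. If robustness is required at a fixed level $\delta$ per position and $n\le m$, then (1) is a ceiling independent of prompt length.

### 4.2 Moments and exact compensation

Let $B\ge1$ bound the norms of queries, keys, and values. A head reads its prompt cache through

$$Z_M(q)=\frac1m\sum_{j\le m}e^{\langle q,k_j\rangle},\qquad N_M(q)=\frac1m\sum_{j\le m}e^{\langle q,k_j\rangle}v_j .$$

**Lemma 4.2** (Few classes). *Fix $J\ge0$ and let $0<\eta\le e^{-3}$. States with keys and values of norm at most $B$ can be divided into at most*

$$\exp\big(C(\log\eta^{-1})^{h+1}/(\log\log\eta^{-1})^h\big)$$

*classes. Within a class, the functions $Z_M,N_M$ of every head, and their derivatives up to order $J$, agree within $\eta$ on $[-B,B]^h$.*

*Proof.* Truncate $e^{\langle q,k\rangle}=\sum_\alpha q^\alpha k^\alpha/\alpha!$ at degree $D$. The error is at most $e^{hB^2}(hB^2)^{D+1}/(D+1)!$. This is below $c\eta$ for some $D=O(\log\eta^{-1}/\log\log\eta^{-1})$.

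A derivative in $q$ multiplies each term by a monomial in $k$. Thus the truncated functions and derivatives are determined by the $O(D^h)$ bounded moments

$$\frac1m\sum_j(k_j/B)^\alpha(1,v_j),\qquad |\alpha|\le D+J.$$

Since $\sum_\alpha|q^\alpha|B^{|\alpha|}/\alpha!\le e^{hB^2}$, rounding each moment to accuracy $c\eta$ suffices. Each then takes $O(1/\eta)$ values. □

**Lemma 4.3** (Exact compensation). *Let reachable states $M,M'$ lie in one class, with $\eta\le c\lambda^{1-L}$. Fix $t\le n$ and feed both runs the same tokens $y_0,\dots,y_{t-1}$. For each head, one can add a single vector of norm at most $C\lambda^{L-1}\eta$ to all its prompt values in $M$, so that the two runs have exactly the same $x^L_{m+t}$.*

*Proof.* Put $w_s=m/(m+s)$. We choose the shifts from the lowest layer upward. After treating layer $\ell$, we maintain three properties:

1. The shifts so far have norm at most $C\lambda^{\ell-1}\eta$.
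2. The layer-$\ell$ residuals differ by at most $C\lambda^{\ell-1}\eta w_s$ at every step $s\le t$.
3. They agree exactly at step $t$.

The shifts have norm at most one, so all residuals at generated positions stay in a fixed compact set. The position-wise maps are Lipschitz there.

Let $\Delta_s$ be the difference between the inputs to layer $\ell$ at step $s$. It is zero for $\ell=1$, and at most $C\lambda^{\ell-2}\eta w_s$ otherwise. A head outputs

$$o_{m+s}=\frac{mN_M(q_{m+s})+\sum_{i=1}^s e^{\langle q_{m+s},k_{m+i}\rangle}v_{m+i}}{mZ_M(q_{m+s})+\sum_{i=1}^s e^{\langle q_{m+s},k_{m+i}\rangle}}.$$

The denominator is at least $c(m+s)$. Before shifting this layer, the outputs of the two runs therefore satisfy

$$\|o_{m+s}-o'_{m+s}\|\le C\Big(\eta w_s+\Delta_s+\frac1{m+s}\sum_{i\le s}\Delta_i\Big)\le C\lambda^{\ell-1}\eta w_s.\tag{2}$$

The last step uses $\sum_{i\le s}w_i\le m\log(1+s/m)\le m\lambda$.

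Adding $u$ to all prompt values changes $o_{m+s}$ by exactly $a_su$, where $a_s\in[cw_s,Cw_s]$ is the attention mass on the prompt. Choose

$$u=(o'_{m+t}-o_{m+t})/a_t .$$

By (2), $\|u\|\le C\lambda^{\ell-1}\eta$. The head outputs now agree at step $t$, and the final bound in (2) persists with a larger constant. Treating every head and applying $F_\ell$ gives the three properties. □

*Proof of Theorem 4.1.* Apply Lemma 4.2 with $\eta=c\delta\lambda^{1-L}$. Suppose distinct targets $y,y'$ have witnesses $M,M'$ in the same class. Let $t$ be their first disagreement.

Lemma 4.3 gives a state $\widetilde M$ with

$$\|\widetilde M-M\|\le C\sqrt m\,\lambda^{L-1}\eta\le\rho.$$

By robustness, $\widetilde M$ generates $y$. In particular it generates the common prefix, after which its final residual equals that of $M'$. It therefore emits $y'_t$, a contradiction. Each class contains witnesses for at most one target, and $\log\eta^{-1}=O(\Lambda)$. This proves (1).

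With logit multiplier $\beta$, the constants in Lemma 4.3 are at most $e^{O(\beta)}$. In Lemma 4.2, both the degree and the logarithm of the number of values per moment become $O(\beta+\Lambda)$. This proves the second claim. □

The proof identifies what should be retained. The rounded moments determine the entire output of every witness.

### 4.3 Sharpness and shared caches

**Theorem 4.4** (The order is optimal). *For every $h\ge1$ there is a bounded transformer with one layer, one head of key dimension $h$, and an absolute positional code, with the following property. For fixed $\varepsilon,\rho>0$, all large $m$, and $n=\lceil m^{1/4}\rceil$,*

$$\log|\mathcal A^{\varepsilon,\rho}_{m,n}|\ge c\,\frac{(\log m)^{h+1}}{(\log\log m)^h}.$$

The same model serves every prompt length. Appendix C.2 gives the construction.

In grouped-query attention, several heads read the same values, so one shift cannot correct them all. Interpolation repairs the argument.

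**Proposition 4.5** (Shared caches). *Suppose each key–value cache of a bounded transformer serves several query heads and is stored once. For fixed $\rho>0$ and all large $m$, Equation (1) holds with $\Lambda=\log m+\log\lambda$.*

The proof is in Appendix A.

## 5 ROTARY ATTENTION: THE GROWTH OF THE FRONTIER

Theorem 4.1 already makes the frontier polylogarithmic. For rotary models we can identify a sharper exponent.

Call a bounded transformer *analytic rotary with $r$ frequencies* if the following hold:

- Each head has its own cache, and $\pi_j=0$.
- $R_j=R(j\omega)$, where $\omega\in\mathbb T^r=(\mathbb R/2\pi\mathbb Z)^r$ and $R$ is real-analytic on $\mathbb T^r$.
- The position-wise maps and output logits are real-analytic, and decoding is greedy with ties resolved by token order.

This includes multi-head models built from RMSNorm, SwiGLU or GELU, and rotations in $r$ planes.

**Theorem 5.1** (Rotary frontier). *Fix $\varepsilon,\rho>0$.*

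*(a) Every analytic rotary transformer with $r\ge1$ frequencies satisfies, for all large $m$,*

$$L_{50}(m)\le C(\log m)^r\log\log m.$$

*With no positional code ($r=0$), $L_{50}(m)\le K+1$ for all large $m$.*

*(b) For every $r\ge1$ and $K\ge2$, there is a one-layer, one-head pre-norm architecture with $r$ rotary planes and $h=2r+1$, and a nonempty open set of weights, with the following property. For almost every $\omega$ and all large $m$, every target of length at most*

$$c\,(\log m)^r/(\log\log m)^{r+2}$$

*is accessible.*

On that open set, $L_{50}(m)=(\log m)^{r+o(1)}$. In contrast, the prompt and memory packing terms of these models are $\Omega(m)$, since both sets contain a product of $m$ balls of fixed radius.

The reason for (a) is that a short continuation has less influence on attention than an allowed cache perturbation. Define a *cache-only run* by feeding one token $a$ at phase $\theta\in\mathbb T^r$ and letting every head return $N_M(q)/Z_M(q)$. Let $O_M(\theta,a)$ collect the outputs of all heads in this run. For any list $O$ of head outputs, let $z(a,O)$ be the logits obtained by using that list at token $a$. Since $\pi_j=0$, the map $z$ does not depend on the phase. Write $\theta_t=(m+t)\omega$.

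**Lemma 5.2** (Removing the history). *There is $c_0>0$ such that the following holds for $n\le c_0m\delta$. If $M$ is a witness for $y$, then for each $t\le n$, greedy decoding of $z(y_{t-1},O)$ returns $y_t$ whenever*

$$\|O-O_M(\theta_t,y_{t-1})\|\le c_0\delta.$$

*Proof.* Feed the prefix $y_0,\dots,y_{t-1}$. We shift prompt values, layer by layer, to produce the prescribed list $O$ at step $t$.

Once the lower layers are treated, the query of a head at step $t$ is within $Cc_0\delta$ of its cache-only value. Generated positions have bounded values and attention mass $O(n/m)=O(c_0\delta)$. The unshifted output is thus within $Cc_0\delta$ of the prescribed one. The prompt has attention mass at least $1/2$, so a shift of norm $Cc_0\delta$ makes them equal.

For small $c_0$, the total perturbation is at most $\rho$. The perturbed state therefore generates $y$, and its logits at step $t$ are $z(y_{t-1},O)$. □

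A robust output is thus a function of the current token and phase. Appendix B shows that this function has $O((\log m)^r)$ effective parameters and counts its possible labelings. Appendix C.3 proves (b).

**A same-weight window comparison.** With window $W$, a position attends to itself and its $W-1$ predecessors, and only $W-1$ prompt entries are retained. Entries then expire one at a time, which lets the model read them separately.

**Proposition 5.3** (Less memory can be worth more). *There is a fixed one-layer rotary weight set and $c>0$ such that, at radii $\varepsilon=\rho=c/\sqrt m$ and for all large $m$:*

- *with any window $2\le W\le m$, every target of length $W-1$ is accessible;*
- *with full attention, $L_{50}(m)\le C(\log m)^{h+1}$.*

Taking $W=\lfloor m/2\rfloor$ halves the retained memory and makes the frontier linear. The proof is in Appendix C.4.

## 6 DISCUSSION AND CONCLUSION

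**Matching memory to the model.** At fixed or inverse-polynomial robustness, a fixed bounded transformer can use only polylogarithmically many bits of a full cache. Depth and width affect the constant in (1), while the key dimension sets its exponent. Multiplying attention logits by a power of $\log m$ does not change this conclusion. By Theorem 4.1, a frontier of length $m^\gamma$, with $0<\gamma\le1$, requires a multiplier of order at least $m^{\gamma/(h+1)}$.

**Scope.** The constants depend on the weights, and practical values of $h$ and $r$ are large. The bounds therefore do not predict measurements at current context lengths. In particular, Anonymous (2026) find full attention ahead of sliding windows at $m=1000$, which is consistent with the asymptotic reversal above. The lower bounds concern constructed weights and a neighborhood of them. A trained model may use less.

**Future work.** We have not closed the $\log\log m$ gap in Theorem 5.1, nor proved its upper bound for shared caches or ReLU networks. Those models are covered by Proposition 4.5 and Theorem 4.1, respectively. The frontier without any robustness requirement is also left open.

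## A PROOF OF THE SHARED-CACHE BOUND

Assume $\rho\le1$, and let each cache serve at most $G$ heads. Cover the ball of keys by finitely many cubes of side $\tau=c\rho$. For large $m$, each cache of a witness has $G^h$ keys in one cube, with lower corner $\kappa$. Move those keys to

$$\kappa+\tau\alpha/G,\qquad \alpha\in\{0,\dots,G-1\}^h.$$

For small $c$, the total displacement is at most $\rho/2$. The modified state generates the same target with robustness radius $\rho/2$. Enlarge $B$ to bound its keys, and classify the modified states by Lemma 4.2 with $J=hG$.

We repeat the induction of Lemma 4.3 with a different correction. At layer $\ell$ and step $t$, let $\mathcal N(q),\mathcal Z(q)$ be the full attention numerator and denominator, including generated entries. Primes denote the other run. The numerator change needed at query $q$ is

$$e(q)=(\mathcal Z-\mathcal Z')\,\mathcal N'/\mathcal Z'-(\mathcal N-\mathcal N').$$

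The ratio $\mathcal N'/\mathcal Z'$ has bounded derivatives of each fixed order on $[-B,B]^h$. Hence $e$ and its derivatives up to order $hG$ are

$$O\Big(m\eta+\sum_{i\le t}\Delta_i\Big)=O(m\lambda^{\ell-1}\eta).$$

Adding $u_\alpha$ to the values at the grid keys changes the numerator by $e^{\langle q,\kappa\rangle}\sum_\alpha u_\alpha\zeta^\alpha$, where $\zeta_i=e^{\tau q_i/G}$. The queries at step $t$ agree in the two runs and have at most $G$ distinct values in each coordinate. Interpolate $e(q)e^{-\langle q,\kappa\rangle}$, as a function of $\zeta$, on the resulting product grid by a polynomial of degree below $G$ in each variable.

The coefficients in Newton's formula are divided differences. They are bounded by derivatives of order at most $hG$, regardless of node spacing. Thus $\|u_\alpha\|\le Cm\lambda^{\ell-1}\eta$.

All heads now agree at step $t$. The correction changes the output at step $s$ by at most $C\max_\alpha\|u_\alpha\|/(m+s)\le C\lambda^{\ell-1}\eta w_s$, so the induction continues. With $\eta=c/(m\lambda^L)$, the total correction is at most $\rho/2$. The first-disagreement argument completes the proof. □

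## B PROOF OF THE ROTARY UPPER BOUND

Fix $\rho$, so that $\delta=\rho/\sqrt m$ for large $m$. Take $n\le c_0m\delta$ and put $\tau=c_0\delta/2$.

If $r=0$, Lemma 5.2 shows that each accessible target iterates a map from tokens to tokens. There are at most $K^K$ such targets. Taking $n=K+2$ proves the claim. Assume now that $r\ge1$.

### B.1 Few coefficients describe the cache-only run

For complex $q$ sufficiently near $[-B,B]^h$, we have $|\operatorname{Im}\langle q,k_j\rangle|\le1$ for all $j$. Consequently $\operatorname{Re}Z_M(q)\ge c$. The ratio $N_M/Z_M$ is therefore holomorphic and bounded on a neighborhood independent of $M$ and $m$. By Cauchy's estimates, it is uniformly Lipschitz on a smaller neighborhood.

The rotations and position-wise maps extend holomorphically near their compact real input sets. Induction over layers shows that $O_M(\cdot,a)$ extends to a fixed complex strip around $\mathbb T^r$, with a uniform bound.

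Its Fourier coefficients thus decay exponentially, uniformly in $M$. A trigonometric polynomial $\widehat O(\cdot,a)$ of degree $D=\lceil C\log m\rceil$ in each variable approximates it within $\tau$. All these polynomials are specified by a vector $g\in\mathbb R^P$ with $P\asymp D^r$. Each $\widehat O(\theta_t,a)$ is linear in $g$.

By Lemma 5.2, decoding returns $y_t$ throughout the ball of radius $\tau$ about $\widehat O(\theta_t,y_{t-1})$.

### B.2 Polynomial signs determine each token

Consider the finitely many logit gaps $f_{abb'}(O)=z_b(a,O)-z_{b'}(a,O)$. Fix a cube containing all the balls above.

If a gap $f$ is not identically zero, analyticity and compactness give $J$ such that $\max_{|\alpha|\le J}|\partial^\alpha f|\ge c$ throughout the cube. By equivalence of norms on polynomials, its degree-$J$ Taylor polynomial has mean absolute value at least $c\tau^J$ on any such ball. The remainder is $O(\tau^{J+1})$. For large $m$, therefore,

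$$\text{the mean of }|f|\text{ on each ball is at least }c_1\tau^J.\tag{3}$$

The Chebyshev expansion of an analytic function on a cube converges geometrically. We can thus approximate $f_{abb'}$ within $c_1\tau^J/2$ by a polynomial of degree $O(D)$, chosen antisymmetrically in $b,b'$. Let $p_{abb'}(O)$ be the average of this polynomial over the radius-$\tau$ ball about $O$. It is again a polynomial of degree $O(D)$.

For $a=y_{t-1}$ and $b=y_t$, each gap $f_{abb'}$ is nonnegative on the ball about $\widehat O(\theta_t,a)$. If it is not identically zero, (3) gives $p_{abb'}(\widehat O(\theta_t,a))>0$. By antisymmetry, these signs identify $b$ among tokens with different logit functions. Token order decides among those with identical functions.

The whole target is therefore determined by the signs of at most $nK^3$ polynomials

$$g\longmapsto p_{abb'}(\widehat O(\theta_t,a)).$$

These polynomials do not depend on the witness.

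### B.3 Counting sign patterns

We use Warren's bound in the following form (Warren, 1968; Goldberg & Jerrum, 1995). If $S\ge P$, then $S$ real polynomials of degree at most $E$ in $P$ variables realize at most $(8eES/P)^P$ patterns in $\{-,0,+\}^S$. Padding the list if necessary gives

$$\log|\mathcal A^{\varepsilon,\rho}_{m,n}|\le P\log\big(CD(1+n/P)\big).$$

Take $n=\lceil C_1P\log D\rceil$ with $C_1$ large. For large $m$, this satisfies $n\le c_0m\delta$, and the right side is below $n\log K-\log2$. Monotonicity of coverage proves Theorem 5.1(a). □

## C CONSTRUCTIONS

All constructions have one layer and a globally Lipschitz map from prompt to cache. We use one estimate throughout. For bounded radii, an allowed prompt or state perturbation changes an attention numerator or denominator over $m$ prompt entries by at most

$$C(\varepsilon+\rho)\sqrt m.\tag{4}$$

Indeed, each term is Lipschitz in its key and value, and Cauchy–Schwarz bounds the sum.

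### C.1 Writing prescribed values at separated queries

**Lemma C.1.** *Fix $h\ge1$ and $\gamma>0$. There is $c>0$ such that, for large $m$, some integer $1\le D\le\log m$ has the following property. Let $q_1,\dots,q_n\in[-1,1]^h$ be separated in sup norm by at least*

$$\sigma=\frac{\log\log m}{c\log m}.$$

*For any $a_t\in[-1,1]$, there are coefficients $|g_\alpha|\le m^\gamma$, indexed by $\alpha\in\{0,\dots,D\}^h$, such that*

$$\sum_\alpha g_\alpha e^{\langle q_t,\alpha\rangle/D}=a_t\qquad(t\le n).$$

*Proof.* Let $J$ be the least odd integer above $C_1/\sigma$, and set $D=(h+1)J$. The function

$$p(x)=\frac{\sin(J\arcsin x)}{Jx}$$

is, up to sign, the Chebyshev polynomial $T_J$ divided by $Jx$. It satisfies $p(0)=1$ and $|p(x)|\le\min\{1,1/(J|x|)\}$ on $[-1,1]$. Its coefficients have absolute sum at most $3^J$.

Use coordinates $u_i=D(e^{q_i/D}-1)\in[-2,2]$. The images $u^{(t)}$ of the queries are $\sigma/e$-separated. Define

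$$P_t(u)=\prod_{i=1}^h p\big((u_i-u_i^{(t)})/4\big)^{h+1}.$$

Then $P_t(u^{(t)})=1$. At most $C2^{jh}$ points lie within distance $2^j\sigma$ of a given point. Summing over dyadic shells gives

$$\sum_{t\ne s}|P_t(u^{(s)})|\le C(J\sigma)^{-h-1}\le\tfrac12$$

for large $C_1$. By diagonal dominance, some combination $\sum_tb_tP_t$ with $|b_t|\le2$ takes the prescribed values.

Each $P_t$ is a polynomial of degree at most $D$ in each variable $e^{q_i/D}$. In those variables its coefficients have absolute sum at most $(3D)^{hD}$. Since $n\le(3/\sigma)^h$, we obtain $|g_\alpha|\le2n(3D)^{hD}\le m^\gamma$ when $c$ is small. □

### C.2 Proof of Theorem 4.4

**The model.** The residual has a key block of dimension $h$, a value coordinate, a position block of dimension $h+1$, and an output coordinate. Tokens have zero embedding, and $R_j=I$. The positional vector is $(\bar q_j,\tau_j)\in[-1,1]^{h+1}$.

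The key, value, and query maps read the key block, the value coordinate, and $\bar q_j$, respectively, each clipped coordinatewise to $[-3,3]$. Attention writes to the output coordinate. The decoder emits one token if $o_j>\tau_j$ and another otherwise.

Put $\gamma=1/(20(h+1))$, and choose the positional vectors independently and uniformly. A cube of side $m^{-4\gamma}$ is missed by $n=\lceil m^{1/4}\rceil$ consecutive positions with probability at most $\exp(-cm^{1/20})$. By a union bound and Borel–Cantelli, almost surely positions $m+1,\dots,m+n$ are $m^{-4\gamma}$-dense for all large $m$. Fix such a sequence.

**The codewords.** Choose a $\sigma$-separated grid of at least $\sigma^{-h}$ queries, with $\sigma$ as in Lemma C.1. A codeword assigns a number $a_q\in m^{-\gamma}\mathbb Z\cap[0,1]$ to each grid point. The logarithm of the number of codewords is at least $c(\log m)^{h+1}/(\log\log m)^h$.

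For each codeword, obtain $g_\alpha$ from the lemma. Store $m_0=\lfloor m/(D+1)^h\rfloor$ copies of key $\alpha/D$ with value $m^{-\gamma}g_\alpha$, and set the remaining entries to zero.

The function $f=N_M/Z_M$ is $C$-Lipschitz, and $Z_M$ is the same for all codewords. At grid points,

$$f(q)=\frac{m_0m^{-\gamma}a_q}{mZ_M(q)}=o(1).$$

Two distinct codewords therefore give functions differing by at least $m^{-3\gamma}$ at some grid point, for large $m$.

**Robustness.** Shift all prompt values by $u\in[0,m^{-1/5}]$. Each $o_{m+t}$ is affine in $u$ with slope at least $1/2$, and it does not depend on which tokens were generated. By (4), perturbations change it by $O(m^{-1/2})$.

The shifts for which some comparison is not robust have measure $O(nm^{-1/2})=O(m^{-1/4})$. Choose a shift outside this set for each codeword.

**Distinct outputs.** Given two codewords, take a grid point where their functions differ by $m^{-3\gamma}$. Some generated position has its query within $m^{-4\gamma}$ of that point and its threshold within $m^{-4\gamma}$ of the midpoint of the two values.

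Moving the query, adding the shifts, and including the generated entries change each attention output by $O(m^{-4\gamma}+m^{-1/5}+n/m)=o(m^{-3\gamma})$. The two runs thus emit different tokens at that position. □

### C.3 Proof of Theorem 5.1(b)

**The base weights.** Let $h=2r+1$, with $r$ rotated planes and one unrotated coordinate. The residual has key and query blocks of dimension $h$, and value and output blocks of dimension $K-1$. RMSNorm with a positive stabilizer is a Lipschitz diffeomorphism from $\mathbb R^d$ onto the open ball of radius $\sqrt d$.

The head reads the key, query, and value blocks of the normalized input and writes to the output block. The MLP is zero. Token $a\in\{1,\dots,K\}$ has a normalized embedding supported on the query block, where it equals

$$(\tfrac12,0,\dots,\tfrac12,0,\,a/K).$$

The logits are inner products of the normalized output block with the unit vertices $e_1,\dots,e_K$ of a regular simplex centered at zero.

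For all weights sufficiently near these, three properties hold.

1. Bounded prompt vectors can supply any key in $[0,1]^h$, after rotation, together with any value of norm at most one. This holds because the key and value matrices jointly remain near a coordinate projection, and $h+2<d$.
2. Each token query has norm in $[1/4,1]$ in every rotary plane. Its unrotated coordinate $\varphi_a$ differs between tokens. Hence the Vandermonde matrix $\Omega_{ab}=e^{\varphi_ab/K}$ is invertible.
3. For each token $a$, some head output $o_a$ near zero makes all $K$ logits equal, and the derivative of the $K-1$ logit gaps at $o_a$ is invertible. This holds at the base weights with $o_a=0$, and persists by the implicit function theorem.

Choose $\bar v_b$ to solve

$$\sum_b\Omega_{ab}(\bar v_b-o_a)=0\qquad\text{for every }a.\tag{5}$$

After shrinking the neighborhood of weights, $\|\bar v_b\|\le1/2$.

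**Separated queries.** The set of $\omega$ with $\operatorname{dist}(t\omega,0)\le(t\log^2(t+1))^{-1/r}$ has measure $O(1/(t\log^2(t+1)))$. By Borel–Cantelli, almost every $\omega$ satisfies

$$\operatorname{dist}(t\omega,0)\ge c\,(t\log^2(t+1))^{-1/r}\qquad(t\ge1).$$

For each token $a$, its rotated query parts $q_{t,a}\in[-1,1]^{2r}$, $t\le n$, are therefore $c(n\log^2(n+1))^{-1/r}$-separated. Lemma C.1 applies in dimension $2r$, with $\gamma=1/20$, whenever $n\le c(\log m)^r/(\log\log m)^{r+2}$.

**The cache.** Fix a target $y$. By property 3, there are bounded vectors $\nu_{t,a}$ such that the derivative of the logits at $o_a$, in direction $\nu_{t,a}$, favors $y_t$ over every other token by one. Applying the lemma coordinatewise gives $\|g_{\alpha,a}\|\le Cm^{1/20}$ with

$$\sum_\alpha g_{\alpha,a}e^{\langle q_{t,a},\alpha\rangle/D}=\nu_{t,a}.$$

Solve $\sum_b\Omega_{ab}\xi_{\alpha,b}=m^{-1/10}g_{\alpha,a}$. The solutions have norm $o(1)$. Store $m_0=\lfloor m/(K(D+1)^{2r})\rfloor$ copies of each key $(\alpha/D,b/K)$ with value $\bar v_b+\xi_{\alpha,b}$. Set the remaining entries to zero.

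The remaining and generated entries are only polylogarithmic in number. By (4) and (5), at step $t$ with current token $a$, every allowed perturbation satisfies

$$\sum_j e^{\langle q,k_j\rangle}(v_j-o_a)=m_0m^{-1/10}\nu_{t,a}+O(\sqrt m).$$

The attention denominator is of order $m$. Thus the head output equals $o_a+s(\nu_{t,a}+o(1))$ for a positive scalar $s=o(1)$, uniformly over targets, steps, and perturbations. First-order expansion of the logits shows that $y_t$ wins strictly. Induction on $t$ completes the proof. □

### C.4 Proof of Proposition 5.3

Use the base weights of Appendix C.3. Generated tokens have zero keys and values. Decoding selects the simplex vertex with the largest inner product with the attention numerator.

Given $y_1,\dots,y_{W-1}$, put $b_t=e_{y_t}/2$ and $b_W=0$. Give all prompt positions zero keys, and give position $m-W+1+t$ the value $b_t-b_{t+1}$, for $1\le t<W$.

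At step $t$, the window contains exactly the prompt positions from $m-W+1+t$ onward. The numerator telescopes to $b_t$. By (4), allowed perturbations change it by at most $C(\varepsilon+\rho)\sqrt W\le Cc$. For small $c$, the winning token remains $y_t$.

With full attention, these weights define a bounded transformer. For $n\le m$ and $\rho=c/\sqrt m$, we have $\Lambda=O(\log m)$. Theorem 4.1 and monotonicity of coverage give $L_{50}(m)\le C(\log m)^{h+1}$. □
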